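# DEEP MEAN FIELD THEORY BY AVERAGING: A SHORT PROOF OF THE VARIANCE DECAY PHASE DIAGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang and Schoenholz (2018) gave a phase diagram for the lengths, angles and gradients of wide tanh and ReLU residual networks whose initialization variances decay as powers of the depth. We give a short, self-contained proof of the whole diagram. Each layer replaces the cosine between two inputs by a weighted average of that cosine and its image under a monotone map. For ReLU this gives one two-sided inequality, which contains both phases and the rate of convergence. For tanh it gives an invariant interval, on which the Stolz–Cesàro theorem identifies the limit. Lengths and gradients are read off from one product and one sum. The proof needs no large-variance expansions, no arc-cosine formula, and no case analysis on the asymptotics of the pre-activation cosine. The original diagram contains three errors, which we correct.

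## 1 INTRODUCTION

In a random residual network of depth $L$ with constant variances, backpropagation amplifies the squared gradient by $\exp(\Theta(\sqrt L))$ for tanh and by $\exp(\Theta(L))$ for ReLU. Yang and Schoenholz (2018), hereafter YS, showed that decaying variances can bring both factors down to $\Theta(1)$. Their main result is the phase diagram behind this claim. It has six parts, which describe lengths, gradients and angles for tanh (YS Thms C.5–C.7) and for ReLU (YS Thms C.9–C.11).

The original proof rests on eight auxiliary lemmas and follows the diagram branch by branch. The collapse of ReLU angles alone takes seven subcases. We prove all six parts from three short lemmas, and we use the same argument across branches. The exponents enter only when an elementary sum or limit is evaluated.

Sections 4–6 describe the results, and Appendix B states and proves them. It also derives the underlying recurrences, so no result of YS is assumed.

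## 2 Background

Poole et al. (2016) and Schoenholz et al. (2017) studied the depthwise dynamics of wide feedforward networks. Yang and Schoenholz (2017) treated residual networks with constant variances, and YS let the variances and widths vary. We know of no other proof of the full YS diagram.

The closest later work on ReLU is by Hayou et al. (2021). They scale each residual branch by a single factor, so that weights and biases decay together. For square-summable factors they bound the gradient and show that the kernel converges at the rate of the tail sum. They also prove collapse of correlations for the unscaled network. Hayou (2023) records the product formula for lengths in the bias-free case.

The shape of the correlation map is also well understood. Its Hermite expansion appears in Daniely et al. (2016). Martens et al. (2021) use its convexity and its stability under weighted averages. Joudaki and Hofmann (2024) and Dunbar and Aaronson (2025) use such properties to prove global convergence when one fixed map is iterated. We borrow these properties. Here both the map and the step size change with depth, so those convergence theorems do not apply directly.

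From YS we keep the model, an identity equivalent to (9) below, and the standard devices of summing increments, taking logarithms of products, and variation of constants. For lengths and gradients, our proof is a condensation of theirs. For angles, we replace their argument.

## 3 Preliminaries

**Notations and Settings.** We drop the layer index $l$, underline quantities of layer $l-1$, and write $\Delta p=p-\underline p$. A block computes
$$h=w\underline x+b\in\mathbb R^M,\qquad x=\pi\underline x+v\phi(h)+a\in\mathbb R^N .$$
In an identity block $\pi=I$. In a projection block $\pi$ has i.i.d. $\mathcal N(0,1/\underline N)$ entries. The entries of $w,b,v,a$ are centered Gaussians of variances $\nu_w/\underline N,\ \nu_b,\ \nu_v/M,\ \nu_a$, and all parameters are independent. Variance decay means
$$\nu_\bullet=\sigma_\bullet^2\,l^{-\beta_\bullet},\qquad \sigma_\bullet>0,\quad \beta_\bullet\ge0 .$$

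**Mean Field Quantities.** Take two inputs with common normalized squared length $p^{(0)}>0$ and normalized inner product $\gamma^{(0)}$. Primes refer to the second input. Let the widths tend to infinity, with the depth and the ratios of widths fixed.

**Definition 3.1.** The numbers $p,q,\gamma,\lambda$ are the limiting expectations of $\|x\|^2/N$, $\|h\|^2/M$, $x\cdot x'/N$ and $h\cdot h'/M$. The **cosine** is $e=\gamma/p$.

**Definition 3.2.** For a loss $E$, the numbers $\chi$ and $\chi_\bullet$ are the limiting expected mean squares of the entries of $\partial E/\partial x$ and $\partial E/\partial\bullet$, computed as in Appendix A.

The notation of YS varies between their text and their appendix. We follow their proofs, where $l^{-\beta_\bullet}$ multiplies the variance and $\gamma$ belongs to $x$.

**Definition 3.3.** The diagram is expressed through
$$\mathcal V=\beta_v+\beta_w,\qquad \mathcal U_{\rm t}=\min(\beta_v,\beta_a),\qquad \mathcal W_{\rm t}=1-\beta_w+\mathcal U_{\rm t}-2\beta_v,$$
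$$\mathcal U_{\rm r}=\min(\beta_v+\beta_b,\beta_a),\qquad \mathcal W_{\rm r}=\tfrac12\sigma_v^2\sigma_w^2 .$$
YS write both $\mathcal V_{\rm t}$ and $\mathcal V_{\rm r}$ for $\mathcal V$.

## 4 Overview of Results and Techniques

**Lengths and gradients.** The total squared gradient is amplified by an explicit product $G$. For tanh, dominated convergence gives the size of each factor. For ReLU, $G$ is also the integrating factor of the forward recurrence. Hence $p=GH$ for an explicit sum $H$, and every entry of the diagram for lengths and gradients is a formula in $G$ and $H$.

**Angles.** The cosine satisfies
$$e=\frac{\underline p}{p}\,\underline e+\frac{\Delta p}{p}\,F_l(\underline e)$$
for a nondecreasing map $F_l$. The biases enter $F_l$ only by moving its argument and its value toward $1$. For ReLU we can therefore discard them in a lower bound, whatever their size. This removes the subcases. For tanh, convexity of $F_l$ keeps the cosine away from $1$.

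## 5 Width Variation

The expected total squared gradient obeys a recurrence in which no width appears. Dividing by the number of neurons gives
$$\chi^{(0)}/\chi^{(l)}=(N^{(l)}/N^{(0)})\,G^{(l)} .$$
Neither $G$ nor the forward quantities depend on the widths (Thms B.1 and B.2). This is the width effect found by YS, and it is the residual form of the fan-in versus fan-out calculation of Glorot and Bengio (2010). Like YS, we state the phase diagram for constant widths, so that $G=\chi^{(0)}/\chi^{(l)}$.

## 6 Variance Variation

### 6.1 ReLU

Up to constant factors, Thm B.6 gives the following table. The remainder $R$ is specified there.

| Regime | $G=\chi^{(0)}/\chi^{(l)}$ | $H=p/G$ |
|---|---|---|
| $\mathcal V<1$ | $\exp\big(\frac{\mathcal W_{\rm r}}{1-\mathcal V}l^{1-\mathcal V}+R\big)$ | $1$ |
| $\mathcal V=1,\ \mathcal U_{\rm r}+\mathcal W_{\rm r}\ne1$ | $l^{\mathcal W_{\rm r}}$ | $l^{\max(0,\,1-\mathcal U_{\rm r}-\mathcal W_{\rm r})}$ |
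| $\mathcal V=1,\ \mathcal U_{\rm r}+\mathcal W_{\rm r}=1$ | $l^{\mathcal W_{\rm r}}$ | $\log l$ |
| $\mathcal V>1,\ \mathcal U_{\rm r}<1$ | $1$ | $l^{1-\mathcal U_{\rm r}}$ |
| $\mathcal V>1,\ \mathcal U_{\rm r}=1$ | $1$ | $\log l$ |
| $\mathcal V>1,\ \mathcal U_{\rm r}>1$ | $1$ | $1$ |

Substituting these rows into Thms B.6 and B.8 gives the cases of YS Thms C.9 and C.11. The cosine of distinct inputs tends to $1$ in every row except the last (Thm B.7).

**Discussion.** Two claims of YS need correction.

1. In the last row they give $\Delta p=\Theta(l^{-\mathcal U_{\rm r}})$ and the rate $\Theta(l^{1-\mathcal U_{\rm r}})$ for the cosine. In both, $\mathcal U_{\rm r}$ must be replaced by $\min(\mathcal U_{\rm r},\mathcal V)$. For example, $(\beta_v,\beta_w,\beta_b,\beta_a)=(2,0,1,3)$ has $\mathcal U_{\rm r}=3$, yet $\Delta p\ge\mathcal W_{\rm r}p^{(0)}l^{-2}$.
2. In the first row they give $\chi_w^{(1)}/\chi_w^{(l)}=\Theta(1)$. The correct order is $l^{\beta_v}$. This factor is present at the start of their proof and is lost in its last case.

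### 6.2 Tanh

YS assume here that $q\to\infty$, which forces $\mathcal U_{\rm t}\le1$. If $\mathcal U_{\rm t}<1$, then $G$ is stretched exponential, polynomial or bounded according as $\mathcal W_{\rm t}$ is positive, zero or negative. If $\mathcal U_{\rm t}=1$, then $G$ is subpolynomial. The limiting cosine is determined by the limit of $\nu_v/(\nu_v+\nu_a)$. See Thms B.3–B.5.

When $\beta_w=\beta_a=0$ the assumption holds, because $p\ge\sigma_a^2l$. Starting from all exponents zero and raising $\beta_v$ above $1$ therefore takes $G$ from $\exp(\Theta(\sqrt l))$ to $\Theta(1)$. For ReLU the same change takes $G$ from $(1+\mathcal W_{\rm r})^l$ to $\Theta(1)$.

**Discussion.** The third correction is that the leading constants in YS Thm C.5(1) lack the factor $1/(1-\mathcal U_{\rm t})$ that comes from summing $l^{-\mathcal U_{\rm t}}$.

We also fill a gap. YS exclude the limit $e=1$ because it is unstable for the limiting map. When the maps vary with depth, instability alone does not rule out convergence to that point. The invariant interval in Thm B.5 does.

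## 7 Conclusion

The phase diagram follows from a product, a sum and the monotonicity of the layer map. The inequality (8) that settles ReLU angles does not use the power-law form of the variances. For any positive variance schedule, it shows that the cosine of distinct inputs tends to $1$ exactly when the length diverges.

**Open Problems.** Two questions lie outside the YS diagram and are not treated here. One is the behavior of tanh networks when $q\not\to\infty$. The other is the rate of convergence of the cosine when $p\to\infty$.

# Appendices

## A Mean Field Assumptions

As in YS, the gradient at the last layer is a fixed vector, with mean square $\chi^{(L)}>0$. Of their axioms we need only Axiom 2(a).

**Axiom 1** (Gradient independence). *Backpropagation replaces the weight matrices $w,v,\pi$ by independent copies $\tilde w,\tilde v,\tilde\pi$.*

This is part of the model, and it is used only in Thm B.2. Yang (2020) gives conditions under which it yields the same limits as true backpropagation. Our definitions average over coordinates, so no symmetry axiom is needed.

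## B Main Theorems

**Asymptotic notations.** For positive sequences, $f\asymp g$ means $f=\Theta(g)$ and $f\sim g$ means $f/g\to1$, as $l\to\infty$. Constants may depend on the hyperparameters and the inputs. Put $S_\alpha=\sum_{k=1}^lk^{-\alpha}$. Comparison with an integral gives
$$S_\alpha=\begin{cases}l^{1-\alpha}/(1-\alpha)+O(1)&0\le\alpha<1,\\ \log l+O(1)&\alpha=1,\\ \Theta(1)&\alpha>1.\end{cases}\tag{1}$$
For standard Gaussians $Z,Z'$ that are jointly Gaussian with correlation $c$, define
$$\mathrm V\phi(q)=\mathbb E\,\phi(\sqrt qZ)^2,\qquad K_q(c)=\frac{\mathbb E\,\phi(\sqrt qZ)\phi(\sqrt qZ')}{\mathrm V\phi(q)} .$$
Thus $|K_q|\le1=K_q(1)$. Finally, set
$$\delta=\nu_v\nu_w\mathrm V\dot\phi(q),\qquad G=\prod_{k=1}^l(1+\delta^{(k)}).$$
For tanh and ReLU, $\delta$ is positive and bounded, so
$$\log G\asymp\sum_{k\le l}\delta^{(k)}.\tag{2}$$

### B.1 Recurrences

The phase diagram is a statement about the recurrences (3)–(5), which YS state for general $\phi$. For completeness we derive them by the standard conditioning argument for any Lipschitz $\phi\not\equiv0$, which covers tanh and ReLU. A reader who accepts them can go to Section B.2.

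**Theorem B.1.** *For both kinds of block,*
$$q=\nu_w\underline p+\nu_b,\qquad \Delta p=\nu_v\mathrm V\phi(q)+\nu_a,\tag{3}$$
$$\lambda=\nu_w\underline\gamma+\nu_b,\qquad \Delta\gamma=\nu_v\mathrm V\phi(q)K_q(\lambda/q)+\nu_a.\tag{4}$$

*Proof.* Let $\Sigma$ be the Gram matrix of $(x,x')$ divided by $N$, and $\Phi$ that of $(\phi(h),\phi(h'))$ divided by $M$. Let $J$ be the $2\times2$ all-ones matrix. Assume inductively that $\underline\Sigma$ converges in $L^2$ to the matrix with diagonal entries $\underline p$ and off-diagonal entries $\underline\gamma$.

Given layer $l-1$, the pairs $(h_j,h_j')$ are i.i.d. $\mathcal N(0,Q)$ with $Q=\nu_w\underline\Sigma+\nu_bJ$. The entries of $\Phi$ have conditional variance $O((1+\|Q\|^2)/M)$. Their conditional means are continuous functions of $Q$ with at most linear growth. So they converge in $L^2$ to $\mathrm V\phi(q)$ and $\mathrm V\phi(q)K_q(\lambda/q)$. Likewise, the bounded variable $d=\|\dot\phi(h)\|^2/M$ converges in $L^2$ to $\mathrm V\dot\phi(q)$.

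Given also $h,h'$, the pairs $(x_i,x_i')$ are independent Gaussians. The conditional mean of $\Sigma$ is $\underline\Sigma+\nu_v\Phi+\nu_aJ$, and its entries have conditional variance $O((1+\|\underline\Sigma\|^2+\|\Phi\|^2)/N)$. This completes the induction. □

**Theorem B.2.** *Under Axiom 1,*
$$\underline N\,\underline\chi=(1+\delta)N\chi,\qquad \chi_a=\chi,\qquad \chi_v=\mathrm V\phi(q)\chi,$$
$$\chi_b=\tfrac NM\nu_v\mathrm V\dot\phi(q)\chi,\qquad \chi_w=\underline p\,\chi_b,\qquad \chi_\pi=\underline p\,\chi.\tag{5}$$

*Proof.* Let $\eta$ and $\xi$ be the gradients at $x$ and $h$. Then $\xi=\dot\phi(h)\odot\tilde v^\top\eta$ and $\underline\eta=\tilde\pi^\top\eta+\tilde w^\top\xi$. Let $\mathbb E'$ denote expectation given the forward pass. The random backward weights are centered and independent, so
$$\mathbb E'\|\xi\|^2=\nu_vd\;\mathbb E'\|\eta\|^2,\qquad \mathbb E'\|\underline\eta\|^2=(1+\nu_v\nu_wd)\,\mathbb E'\|\eta\|^2 .$$
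The gradients at $a,v,b,w,\pi$ are $\eta,\ \eta\phi(h)^\top,\ \xi,\ \xi\underline x^\top,\ \eta\underline x^\top$. Each conditional mean square is thus a polynomial in the bounded variables $d^{(k)}$, times at most one of $\Phi_{11}$ and $\underline\Sigma_{11}$. The $L^2$ limits in the preceding proof give (5). □

From now on the widths are constant, so $G=\chi^{(0)}/\chi^{(l)}$.

### B.2 Residual Networks with Tanh

Throughout this section, $\phi=\tanh$ and $q\to\infty$.

**Theorem B.3** (YS Thm C.5, corrected). *Either $\mathcal U_{\rm t}+\beta_w<1$, or $\mathcal U_{\rm t}=1$ and $\beta_w=0$. Moreover,*
$$p\sim A\,S_{\mathcal U_{\rm t}},\qquad q\sim\sigma_w^2A\,l^{-\beta_w}S_{\mathcal U_{\rm t}},$$
*where $A$ is $\sigma_v^2$, $\sigma_v^2+\sigma_a^2$ or $\sigma_a^2$ according as $\beta_v<\beta_a$, $\beta_v=\beta_a$ or $\beta_v>\beta_a$.*

*Proof.* By dominated convergence $\mathrm V\phi(q)\to1$, so $\Delta p\sim Al^{-\mathcal U_{\rm t}}$. Since $\nu_b$ is bounded, $q\sim\nu_w\underline p$. In particular $p\to\infty$, and summing the increments gives both equivalents. By (1), $l^{-\beta_w}S_{\mathcal U_{\rm t}}$ tends to infinity only in the two stated cases. □

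**Theorem B.4** (YS Thm C.6).

- *If $\mathcal U_{\rm t}<1$, then $\log G$ has order $l^{\mathcal W_{\rm t}/2}$, $\log l$ or $1$ according as $\mathcal W_{\rm t}>0$, $\mathcal W_{\rm t}=0$ or $\mathcal W_{\rm t}<0$.*
- *If $\mathcal U_{\rm t}=1$, then $\mathcal V\ge1$, and $\log G$ has order $\sqrt{\log l}$ or $1$ according as $\mathcal V=1$ or $\mathcal V>1$.*

*Proof.* By dominated convergence,
$$\sqrt{2\pi q}\;\mathrm V\dot\phi(q)=\int\operatorname{sech}^4(z)\exp(-z^2/2q)\,dz\longrightarrow\int\operatorname{sech}^4(z)\,dz\in(0,\infty).$$
Hence $\delta\asymp l^{-\mathcal V}q^{-1/2}$. If $\mathcal U_{\rm t}<1$, Thm B.3 gives $\delta\asymp l^{\mathcal W_{\rm t}/2-1}$. If $\mathcal U_{\rm t}=1$, it gives $\delta\asymp l^{-\mathcal V}/\sqrt{\log l}$, and $\mathcal V\ge\beta_v\ge1$. Now apply (2) and compare the sum with an integral. □

**Theorem B.5** (YS Thm C.7). *Suppose $e^{(0)}<1$. Then $e$ tends to $0$ if $\beta_v<\beta_a$, and to $1$ if $\beta_v>\beta_a$. If $\beta_v=\beta_a$, it tends to the unique solution in $[0,1)$ of*
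$$e^*=\frac{\sigma_v^2\frac2\pi\arcsin e^*+\sigma_a^2}{\sigma_v^2+\sigma_a^2}.$$

*Proof.* In Lemma C.2 we have $\rho=1-\nu_b/q\to1$ and $\theta\to\theta^*:=\lim\nu_v/(\nu_v+\nu_a)$. By Lemma C.1(b), $F_l$ converges uniformly to the continuous nondecreasing map
$$F(t)=1-\theta^*+\theta^*\tfrac2\pi\arcsin t .$$
Thus $\Delta\gamma/\Delta p=F(\underline e)+o(1)$. Put $e_-=\liminf e$ and $e_+=\limsup e$. Since $p\to\infty$, Lemma C.3 gives
$$F(e_-)\le e_-\le e_+\le F(e_+).\tag{6}$$
If $\beta_v>\beta_a$, then $F\equiv1$ and we are done.

Otherwise $\theta^*>0$. On $[0,1]$, $F$ is strictly convex, with $F(0)\ge0$, $F(1)=1$ and infinite slope at $1$. So it has exactly one fixed point $e^*\in[0,1)$, which is $0$ when $\beta_v<\beta_a$. On $(-1,0)$ we have $F(t)\ge\frac2\pi\arcsin t>t$. Therefore $F(t)>t$ on $(-1,e^*)$ and $F(t)<t$ on $(e^*,1)$. By (6), it remains to show that $e$ stays away from $\pm1$.

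By (9) and the monotonicity of $F_l$, the inequalities $\underline e\le t$ and $F_l(t)\le t$ together imply $e\le t$. The same holds with all three inequalities reversed.

*Upper bound.* Fix $y\in(e^*,1)$, and choose $l_0$ such that $F_l(y)\le y$ for all $l>l_0$. Each $F_l$ is convex on $[0,1]$, by Lemma C.1(b), and fixes $1$. Hence $F_l(t)\le t$ for all $t\in[y,1]$ and $l>l_0$. Taking $t=\max(y,e^{(l_0)})$ gives $e_+\le t$, and $t<1$ by Lemma C.2.

*Lower bound.* Take $t=\min(0,e^{(1)})$. By (9) and $F_1>-1$, we have $t>-1$. Lemmas C.2 and C.1(b) give $F_l(t)\ge K_q(t)\ge t$ for every $l$, so $e_-\ge t$. □

### B.3 Residual Networks with ReLU

Now let $\phi(z)=\max(z,0)$. Then $\mathrm V\phi(q)=q/2$ and $\mathrm V\dot\phi(q)=1/2$, so (3) reads
$$p=(1+\delta)\underline p+u,\qquad \delta=\mathcal W_{\rm r}l^{-\mathcal V},\qquad u=\tfrac12\nu_v\nu_b+\nu_a\asymp l^{-\mathcal U_{\rm r}}.$$
Dividing by $G$ and summing gives
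$$p=GH,\qquad H=p^{(0)}+\sum_{k\le l}u^{(k)}/G^{(k)}.\tag{7}$$

**Theorem B.6** (YS Thm C.9, corrected, and the estimates for $G$ in YS Thm C.11).

- *If $\mathcal V>1$, then $G\asymp1$ and $H\asymp S_{\mathcal U_{\rm r}}$.*
- *If $\mathcal V=1$, then $G\asymp l^{\mathcal W_{\rm r}}$ and $H\asymp S_{\mathcal U_{\rm r}+\mathcal W_{\rm r}}$.*
- *If $\mathcal V<1$, then $G\asymp\exp\big(\frac{\mathcal W_{\rm r}}{1-\mathcal V}l^{1-\mathcal V}+R\big)$ and $H\asymp1$. Here $R$ depends only on $l,\mathcal W_{\rm r},\mathcal V$, and $-R\asymp S_{2\mathcal V}$.*

*In all cases,*
$$q\asymp l^{-\beta_w}p+l^{-\beta_b},\qquad \Delta p\asymp l^{-\mathcal V}p+l^{-\mathcal U_{\rm r}}.$$
*In particular, $p$ is bounded if and only if $\min(\mathcal U_{\rm r},\mathcal V)>1$.*

*Proof.* Put $R=\log G-\mathcal W_{\rm r}S_{\mathcal V}$. Since $\delta-\log(1+\delta)\asymp\delta^2$, we have $-R\asymp S_{2\mathcal V}$. Now (1) gives the three estimates for $G$. Inserting them into (7) gives $H$ when $\mathcal V\ge1$. When $\mathcal V<1$, (2) gives $\log G\asymp l^{1-\mathcal V}$, so $1/G$ is summable and $H\asymp1$.

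Finally, $p\asymp\underline p$, because $\delta$ and $u$ are bounded and $\underline p\ge p^{(0)}$. The last two estimates follow from $q=\nu_w\underline p+\nu_b$ and $\Delta p=\delta\underline p+u$. □

YS prove the next theorem from the arc-cosine formula of Cho and Saul (2009) and an expansion of $\lambda/q$. We use neither.

**Theorem B.7** (YS Thm C.10, corrected). *Suppose $e^{(0)}<1$, and put $\mu=\min(\mathcal U_{\rm r},\mathcal V)$. If $\mu\le1$, then $e\to1$. If $\mu>1$, then $e$ tends to a limit $e^*<1$ that depends on the initial data, and $e^*-e\asymp l^{1-\mu}$.*

*Proof.* Let $g$ be as in Lemma C.1(a). By Lemma C.2,
$$\Delta e=\frac{\Delta p}{p}\big(F_l(\underline e)-\underline e\big)\ge\frac{\Delta p}{p}\,g(\underline e)\ge0 .$$
So $e$ increases to a limit $e^*$, and $g(\underline e)\ge g(e^*)$. With $p^*=\lim p\in(0,\infty]$, we claim that for every $l\ge0$,
$$g(e^*)\Big(1-\frac p{p^*}\Big)\le e^*-e\le(1-e)\Big(1-\frac p{p^*}\Big).\tag{8}$$
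Summing the bound on $\Delta e$ over layers $l+1,\dots,m$ gives $e^{(m)}-e\ge g(e^*)(p^{(m)}-p)/p^{(m)}$. Lemma C.2 also gives $1-e^{(m)}\ge(1-e)p/p^{(m)}$. Letting $m\to\infty$ proves both sides of (8).

If $\mu\le1$, then $p^*=\infty$. The left side of (8) gives $g(e^*)\le e^*-e\to0$, so $e^*=1$.

If $\mu>1$, then $p^*<\infty$. The right side of (8) at $l=0$ gives $e^*<1$. Hence $g(e^*)>0$, and (8) and Thm B.6 give
$$e^*-e\asymp p^*-p\asymp\sum_{k>l}k^{-\mu}\asymp l^{1-\mu}.$$
Since $e^{(0)}\le e^*<1$, the limit is nonconstant along any family of initial data with $e^{(0)}\to1$. □

**Theorem B.8** (YS Thm C.11, corrected). *In every regime,*
$$\frac{\chi_a^{(1)}}{\chi_a^{(l)}}\asymp G,\qquad \frac{\chi_b^{(1)}}{\chi_b^{(l)}}\asymp l^{\beta_v}G,\qquad \frac{\chi_w^{(1)}}{\chi_w^{(l)}}\asymp\frac{l^{\beta_v}}H,\qquad \frac{\chi_v^{(1)}}{\chi_v^{(l)}}\asymp\min\Big(\frac{l^{\beta_w}}H,\ l^{\beta_b}G\Big).$$

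*Proof.* By (5), the four ratios have orders $G$, $G/\nu_v$, $G/(\nu_v\underline p)$ and $G/q$. Substitute $\underline p\asymp GH$ and $q\asymp\max(l^{-\beta_w}GH,\ l^{-\beta_b})$. □

## C Lemmas

**Lemma C.1.**

(a) *For ReLU, $K_q$ is nondecreasing and independent of $q$. The function $g(c)=K_q(c)-c$ is nonincreasing, positive for $c<1$, and zero at $1$.*

(b) *For tanh, $K_q$ is nondecreasing, convex on $[0,1]$, and satisfies $K_q(c)\ge c$ on $[-1,0]$. As $q\to\infty$, $K_q\to\frac2\pi\arcsin$ uniformly on $[-1,1]$.*

*Proof.* Realize $Z,Z'$ as $\sqrt{(1+c)/2}\,X\pm\sqrt{(1-c)/2}\,Y$, with $X,Y$ independent standard Gaussians. Then
$$ZZ'=r\,(c+\cos T),$$
where $r=(X^2+Y^2)/2$, and $T$, twice the polar angle of $(X,Y)$, is uniform on the circle.

(a) Homogeneity and the symmetry $(Z,Z')\mapsto(-Z,-Z')$ give $K_q(c)=\mathbb E\max(ZZ',0)$. Subtracting $c=\mathbb E\,ZZ'$ gives $g(c)=\mathbb E\max(-ZZ',0)$. The claims follow because $ZZ'$ increases pointwise with $c$, and is negative with positive probability exactly when $c<1$.

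(b) We use Mehler's classical formula. The normalized Hermite polynomials $\mathrm{He}_n$ form an orthonormal basis of $L^2(\mathcal N(0,1))$, have the parity of $n$, and satisfy $\mathbb E\,\mathrm{He}_m(Z)\mathrm{He}_n(Z')=c^n\mathbf 1_{m=n}$. Expanding the odd function $z\mapsto\tanh(\sqrt qz)$ in this basis shows that $K_q(c)$ is a convex combination of $c,c^3,c^5,\dots$. Each of these powers has the first three properties.

For the limit, uniformly in $c$,
$$\big|\mathrm V\phi(q)K_q(c)-\mathbb E\operatorname{sgn}(ZZ')\big|\le2\,\mathbb E\big|\tanh(\sqrt qZ)-\operatorname{sgn}Z\big|\to0 .$$
Also $\mathrm V\phi(q)\to1$, and $\mathbb E\operatorname{sgn}(c+\cos T)=1-\frac2\pi\arccos c=\frac2\pi\arcsin c$, which is Sheppard's formula. □

**Lemma C.2.** *Let $\phi$ be tanh or ReLU. Put $\rho=\nu_w\underline p/q$ and $\theta=\nu_v\mathrm V\phi(q)/\Delta p$, and define*
$$F_l(t)=1-\theta+\theta K_q(1-\rho+\rho t),\qquad t\in[-1,1].$$
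*Then $F_l$ is nondecreasing, $F_l\ge K_q$, and $-1<F_l\le1=F_l(1)$. Moreover $\Delta\gamma=F_l(\underline e)\,\Delta p$, that is,*
$$e=\frac{\underline p}p\,\underline e+\frac{\Delta p}p\,F_l(\underline e).\tag{9}$$
*Consequently $(1-e)p$ is nondecreasing in $l$, and $e^{(0)}<1$ implies $e<1$ at every layer.*

*Proof.* By (3), $\rho$ and $\theta$ lie in $(0,1)$. The properties of $F_l$ follow because $K_q$ is nondecreasing, $|K_q|\le1=K_q(1)$, and averaging a number in $[-1,1]$ with $1$ cannot decrease it. By (4), $\lambda/q=1-\rho+\rho\underline e$ and $\Delta\gamma/\Delta p=1-\theta+\theta K_q(\lambda/q)$. Finally, $(1-e)p=p-\gamma$ and $\Delta\gamma\le\Delta p$. □

**Lemma C.3** (Stolz–Cesàro). *If $p$ increases strictly to infinity, then for any real sequence $\gamma$,*
$$\liminf\frac{\Delta\gamma}{\Delta p}\le\liminf\frac\gamma p\le\limsup\frac\gamma p\le\limsup\frac{\Delta\gamma}{\Delta p}.$$

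*Proof.* If $\Delta\gamma\le t\,\Delta p$ for all large $l$, then summing gives $\gamma\le tp+O(1)$, so $\limsup\gamma/p\le t$. For the lower bound, apply this to $-\gamma$. □
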